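\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\Ber}{\mathsf{Bernoulli}}
\newcommand{\Bin}{\mathsf{Binomial}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The One-Run Auditing Bound:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steinke, Nasr, and Jagielski audit differential privacy in a single run by means of a tail bound on the score of a guessing adversary. We show that this bound is false as stated and that its proof has a gap. We then give a short, elementary proof of a corrected bound, in which the $\delta$ term is multiplied by an explicit factor. For guesses in $\{-1,0,+1\}$, which their audits use, the factor is at most $1$ at every significance level up to $1/2$. For real-valued guesses at level $0.05$, it is at most $2.22$, and it is at most $1$ once $\varepsilon\ge1.24$.
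\end{abstract}

\section{Introduction}

A randomized algorithm $M$ with inputs in $\{-1,+1\}^m$ is $(\varepsilon,\delta)$-differentially private (DP) \cite{DMNS06,DKMMN06} if
\begin{equation}
    \P[M(s)\in O]\le e^\varepsilon\cdot\P[M(s')\in O]+\delta \label{eq:dp}
\end{equation}
whenever $s$ and $s'$ differ in one bit and $O$ is measurable. In a privacy audit, each bit records whether one example was used in training, and $M$ outputs the auditor's guesses for these bits. Too many correct guesses are evidence against \eqref{eq:dp}.

The main theorem of Steinke, Nasr, and Jagielski \cite[Theorem 5.2]{SNJ23} quantifies ``too many.'' Their argument decomposes pairs of output distributions, derives a Bayesian form of the decomposition, runs an induction on stochastic dominance with failure events, and ends with linear programming duality. This prompts the question
\begin{quote}
    \emph{Can the tail bound be obtained directly from the definition of DP?}
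\end{quote}
It can, but the statement must first be corrected.

\subsection{Our Contributions}

\textbf{A counterexample (\S\ref{sec:bound}):}
The theorem cannot be proved at its stated strength, because it fails for an algorithm on three bits. The failure occurs at a low threshold, which no audit would use. However, the invalid step in the original proof is used at every threshold when $\delta>0$.

\textbf{Our analysis (\S\ref{sec:theory}):}
We bound the indicator of the tail event by a constant plus $m$ explicit terms, one for each bit. A single application of \eqref{eq:dp} bounds the expectation of each term. None of the four stages above is needed, and we invoke no outside results.

\textbf{Our results (Theorem \ref{thm:main}):}
The corrected bound covers the same algorithms, guesses, thresholds, and dominating distributions as the original. For ternary guesses it implies the original inequality whenever that inequality gives a p-value of at most $1/2$, so the error does not affect the experimental conclusions of \cite{SNJ23}. For real-valued guesses and small $\varepsilon$ our constant is worse than the one originally claimed; see \S\ref{sec:discussion}.

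\section{The Auditing Bound}\label{sec:bound}

We use the following notation throughout. Let $M:\{-1,+1\}^m\to[-1,+1]^m$ be $(\varepsilon,\delta)$-DP, let $S$ be uniform on $\{-1,+1\}^m$, and let $T=M(S)$. The guesses are \emph{ternary} if $T\in\{-1,0,+1\}^m$ always. Set
\[
    q:=\frac{e^\varepsilon}{e^\varepsilon+1},\qquad
    W:=\sum_{i=1}^m\max\{0,T_iS_i\},\qquad
    \check W(t):=\sum_{i=1}^m|t_i|B_i,\quad B\gets\Ber(q)^m.
\]
Let $\check W^*$ be any real random variable that stochastically dominates $\check W(t)$ for all $t$ in the support of $T$; i.e., $\P[\check W(t)\ge x]\le\P[\check W^*\ge x]$ for all $x$. For a threshold $v\in\mathbb{R}$, set
\[
    \beta:=\P[\check W^*\ge v],\qquad
    \alpha:=\max_{k\in[m]}\frac{\P[\check W^*\ge v-k]-\beta}{k}.
\]
Theorem 5.2 of \cite{SNJ23} asserts that, for every $v\in\mathbb{R}$,
\begin{equation}
    \P[W\ge v]\le\beta+\alpha\cdot2m\delta. \label{eq:claim}
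\end{equation}

\begin{proposition}[Counterexample]\label{prop:counter}
Inequality \eqref{eq:claim} can fail, even for ternary guesses.
\end{proposition}
\begin{proof}
Let $m=3$ and let $M(s)$ be uniform on the seven points of $\{-1,+1\}^3\setminus\{-s\}$. Any two of these distributions are within total variation distance $1/7$, so $M$ is $(0,1/7)$-DP. Some guess is always correct, so $\P[W\ge1]=1$. Take $v=1$ and $\check W^*\gets\Bin(3,1/2)$. Then $\beta=7/8$ and $\alpha=1/8$, and the right side of \eqref{eq:claim} is $\frac78+\frac18\cdot\frac67=\frac{55}{56}<1$.
\end{proof}

Appendix \ref{app:exact} gives counterexamples for every $\varepsilon$ and for every constant in place of $2$.

The gap is in \cite[Proposition 5.7]{SNJ23}. Its proof shows that $W\le\widetilde W+F$, where $\widetilde W$ is dominated by $\check W(T)$ given $T$, and $F$ is a nonnegative integer with $\E[F]\le2m\delta$. It concludes that $W$ is dominated by $\check W(T)+F$ with the two summands \emph{independent} given $T$. This does not follow, since $F$ may depend on $\widetilde W$. In our example $\check W(T)=0$ with probability $1/8$, so that conclusion would force $F\ge1$ almost surely, whereas $2m\delta=6/7$.

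\section{Related Work}

The auditing game and the quantities $\alpha$ and $\beta$ are due to \cite{SNJ23}; we follow the numbering of the arXiv version. Later papers adapt that analysis to other settings \cite{CEBB26,RMBD26} or study its limits under pure DP \cite{KSL25}. We know of no earlier report of the error.

The closest argument to ours is that of Mahloujifar, Melis, and Chaudhuri \cite{MMC25}, who treat $f$-DP and unweighted guesses. For $(\varepsilon,\delta)$-DP and at most $r$ guesses, their main theorem says that, for all $L\subseteq[r]$,
\[
    \sum_{k\in L}k\cdot\P[W=k]\le e^\varepsilon\sum_{k\in L}(r-k+1)\cdot\P[W=k-1]+m\delta .
\]
They extract tail bounds from this by a numerical recursion. Our Lemma \ref{lem:privacy} rests on the same one-bit comparison, applied to more general test functions.

Our other ingredients also have precedents. The function $g$ in \S\ref{sec:ternary} is the standard solution of Stein's equation for the binomial distribution \cite{Ehm91}. The use of Stein's method to compare distributions on the cube one coordinate at a time appears in \cite{BN19,RR19}. The random-order telescoping in \S\ref{sec:real} is Shapley's \cite{Sha53}. The first of the two injections there is essentially the one Keller and Klein use to prove \cite[Lemma 1.13]{KK19}. The second is a path rearrangement of the kind familiar from the fluctuation theory of random walks.

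\section{Background}

We need two elementary facts. First, let $\phi$ be measurable with values in $[0,\lambda]$. Applying \eqref{eq:dp} to the sets $\{\phi>x\}$ and integrating over $x\in[0,\lambda]$ gives
\begin{equation}
    \E[\phi(M(s))]\le e^\varepsilon\cdot\E[\phi(M(s'))]+\lambda\delta. \label{eq:dp-fn}
\end{equation}
Second, let $Z\gets\Bin(r,q)$ and $p_k:=\P[Z=k]$. For $0\le k\le r$,
\begin{equation}
    q(r-k)p_k=(1-q)(k+1)p_{k+1}
    \qquad\text{and}\qquad
    \E\big[(Z-qr)\,\I[Z\ge k]\big]=(1-q)kp_k. \label{eq:binom}
\end{equation}
The first identity is immediate from the formula for $p_k$. It gives $(k-qr)p_k=(1-q)\big(kp_k-(k+1)p_{k+1}\big)$, which telescopes to the second.

\section{Theoretical Analysis}\label{sec:theory}

If $\beta=1$, then \eqref{eq:claim} is trivial. The following covers all other thresholds.

\begin{theorem}[Main Result]\label{thm:main}
In the setting of \S\ref{sec:bound}, for every $v\in\mathbb{R}$ with $\beta<1$,
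\[
    \P[W\ge v]\le\beta+\kappa\cdot\alpha\cdot2m\delta,
    \qquad\text{where}\qquad
    \kappa=\begin{cases}
        \dfrac{1-q}{1-\beta}&\text{for ternary guesses,}\\[3mm]
        \dfrac{4(1-q)}{(1-\beta)^2}&\text{in general.}
    \end{cases}
\]
\end{theorem}

Solving $\kappa\le1$ tells us where we recover the original statement.

\begin{corollary}[Original Bound]\label{cor:original}
Inequality \eqref{eq:claim} holds for ternary guesses if $\beta\le q$, and in particular if $\beta\le1/2$. It holds for arbitrary guesses if $(e^\varepsilon+1)(1-\beta)^2\ge4$.
\end{corollary}

We turn to the proof. Since $\beta<1$, we have $v>0$. Since $W\le m$ and $\alpha\ge0$, we may assume $v\le m$.

\subsection{Using Privacy}

Below, $c\in\{0,1\}^m$ indicates which guesses are correct, and $w=(|t_1|,\dots,|t_m|)$ lists their weights.

\begin{definition}[Certificate]
A \emph{$\lambda$-certificate} for $t\in[-1,+1]^m$ is a list of functions $h_1,\dots,h_m:\{0,1\}^m\to[0,\lambda]$ such that $h_i(c)$ does not depend on $c_i$ and
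\begin{equation}
    \forall c\in\{0,1\}^m\qquad
    \I[\langle w,c\rangle\ge v]\le\beta+\sum_{i=1}^m(c_i-q)\,h_i(c). \label{eq:cert}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:privacy}
Suppose each $t$ in the support of $T$ has a $\lambda$-certificate $h^t$, depending measurably on $t$. Then $\P[W\ge v]\le\beta+(1-q)\lambda m\delta$.
\end{lemma}
\begin{proof}
Set $h^t=0$ off the support. Define $c_i(s,t):=\I[s_i=\sign(t_i)]$, with $\sign(0):=+1$, and let $C:=c(S,T)$, so that $W=\sum_i|T_i|C_i$.

Fix $i$ and let $\phi(s,t):=c_i(s,t)\cdot h_i^t(c(s,t))\in[0,\lambda]$. Let $S'$ be $S$ with bit $i$ flipped. Since $S'$ is also uniform, \eqref{eq:dp-fn} gives
\[
    \E[\phi(S,M(S))]=\E[\phi(S',M(S'))]\le e^\varepsilon\cdot\E[\phi(S',M(S))]+\lambda\delta.
\]
Flipping $s_i$ with $t$ fixed flips $c_i$ and leaves $h_i^t$ unchanged, so this reads
\[
    \E[C_i\,h_i^T(C)]\le e^\varepsilon\cdot\E[(1-C_i)\,h_i^T(C)]+\lambda\delta.
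\]
Multiplying by $1-q$ and using $(1-q)e^\varepsilon=q$, we get $\E[(C_i-q)h_i^T(C)]\le(1-q)\lambda\delta$. Now take the expectation of \eqref{eq:cert} at $t=T$ and $c=C$.
\end{proof}

Privacy plays no further role. Fix $t$ in the support of $T$. We will build certificates whose size is inversely proportional to the expected shortfall
\[
    D:=\E[N(v-\check W(t))],\qquad\text{where}\qquad
    N(x):=\max\{0,\lceil x\rceil\}=\sum_{k=0}^\infty\I[x>k].
\]

\begin{lemma}\label{lem:shortfall}
We have $D>0$ and $1/D\le2\alpha/(1-\beta)^2$.
\end{lemma}
\begin{proof}
By dominance and the definition of $\alpha$, we have $\P[\check W(t)<v-k]\ge1-\beta-\alpha k$ for $k=0,\dots,m$. The left side vanishes at $k=m$, so $\alpha m\ge1-\beta>0$. Hence
\[
    D\ge\sum_{k=0}^m\max\{0,1-\beta-\alpha k\}
    \ge\int_0^{(1-\beta)/\alpha}(1-\beta-\alpha x)\,\mathrm{d}x
    =\frac{(1-\beta)^2}{2\alpha}.\qedhere
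\]
\end{proof}

The next two subsections are independent of each other.

\subsection{Ternary Guesses}\label{sec:ternary}

\begin{proposition}\label{prop:ternary}
If $t\in\{-1,0,+1\}^m$, then $t$ has a $\frac{1-\beta}{D}$-certificate.
\end{proposition}
\begin{proof}
Let $r:=\|t\|_1$, $u:=\lceil v\rceil\ge1$, $Z\gets\Bin(r,q)$, and $b:=\P[Z\ge u]\le\beta$. If $u>r$, then $h=0$ works, so assume $u\le r$. Define
\[
    \psi(k):=\begin{cases}1-\beta&\text{if }k\ge u,\\ -(1-\beta)\frac{b}{1-b}&\text{if }k<u.\end{cases}
\]
Then $\E[\psi(Z)]=0$ and, because $b\le\beta$, we have $\I[k\ge u]\le\beta+\psi(k)$. Set
\[
    g(k):=\frac{\E[\psi(Z)\,\I[Z\ge k]]}{(1-q)kp_k}\quad\text{for }k\in[r],
    \qquad
    h_i(c):=w_i\cdot g\Big(1+\sum_{j\ne i}w_jc_j\Big),
\]
with $g(0)=g(r+1)=0$. If $\langle w,c\rangle=k$, the first identity in \eqref{eq:binom} gives
\begin{align*}
    \sum_i(c_i-q)h_i(c)&=(1-q)k\,g(k)-q(r-k)\,g(k+1)\\
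    &=\frac{\E[\psi(Z)\,\I[Z\ge k]]-\E[\psi(Z)\,\I[Z\ge k+1]]}{p_k}=\psi(k).
\end{align*}
(For $k=0$ this uses $\E[\psi(Z)]=0$.) Thus \eqref{eq:cert} holds.

It remains to bound $g$. By \eqref{eq:binom}, the denominator of $g(k)$ is $\E[(Z-qr)\I[Z\ge k]]$. Both $\psi(Z)$ and $Z-qr$ have mean zero, so the ratio is unchanged if we replace $Z\ge k$ by $Z<k$ throughout. Therefore, for $k\in[r]$,
\[
    g(k)=\frac{(1-\beta)\frac{b}{1-b}}{qr-\E[Z\mid Z<k]}\quad\text{if }k\le u,
    \qquad
    g(k)=\frac{1-\beta}{\E[Z\mid Z\ge k]-qr}\quad\text{if }k\ge u.
\]
Both conditional means increase with $k$, so $0\le g(k)\le g(u)$. Finally, $\E[Z\mid Z\ge u]\ge\E[\max\{Z,u\}]=qr+D$, whence $g(u)\le(1-\beta)/D$.
\end{proof}

\subsection{Real-Valued Guesses}\label{sec:real}

For general weights we resample the coordinates of $c$ in random order, and let $h_i(c)$ be the probability that coordinate $i$ decides the outcome when its turn comes.

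\begin{proposition}\label{prop:real}
Every $t$ in the support of $T$ has a $\frac4D$-certificate.
\end{proposition}
\begin{proof}
Independently draw $B,B'\gets\Ber(q)^m$ and a uniformly random ordering $\pi$ of $[m]$. Given $c$ and $i$, let $J$ and $K$ be the lists of indices before and after $i$ in $\pi$, and define
\[
    Y:=\sum_{j\in J}w_jB_j+\sum_{j\in K}w_jc_j,\qquad
    h_i(c):=\P[v-w_i\le Y<v].
\]
This does not depend on $c_i$. Replace the coordinates of $c$ by those of $B$ one at a time, in the order $\pi$. The step at index $i$ lowers the indicator $\I[\langle w,\cdot\rangle\ge v]$ by $(c_i-B_i)\cdot\I[v-w_i\le Y<v]$, and $B_i$ is independent of $Y$. Summing over the steps and taking expectations,
\[
    \I[\langle w,c\rangle\ge v]-\P[\check W(t)\ge v]=\sum_i(c_i-q)\,h_i(c).
\]
This implies \eqref{eq:cert}.

Now fix $c$ and $i$, and let $A$ be the event $v-1\le Y<v$. Since $h_i(c)\le\P[A]$, it suffices to show that $\P[A]\cdot D\le4$. Let
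\[
    \Delta_1:=\sum_{j\in J}w_j(B_j-B'_j),\qquad
    \Delta_2:=\sum_{j\in K}w_j(c_j-B_j).
\]
We claim that, for $\Delta\in\{\Delta_1,\Delta_2\}$ and every integer $k\ge0$,
\begin{equation}
    \P[A\wedge\Delta>k]\le\P[v-k-2\le Y<v-k]. \label{eq:shift}
\end{equation}
Take an outcome $(\pi,B,B')$ in the event on the left. Let $P$ be the shortest prefix of $J$ (for $\Delta_1$) or of $K$ (for $\Delta_2$) on which the terms of $\Delta$ sum to more than $k$. Each term is at most $1$, so this sum $\sigma$ lies in $(k,k+1]$. Modify the outcome as follows.
\begin{itemize}
    \item For $\Delta_1$, exchange $B_j$ and $B'_j$ for all $j\in P$. Afterwards, $P$ is the shortest prefix of $J$ on which $\sum w_j(B_j-B'_j)<-k$.
    \item For $\Delta_2$, write $\pi=(J,i,P,R)$ and change it to $(P,J,i,R)$. Afterwards, $P$ is the shortest prefix of the whole ordering on which $\sum w_j(c_j-B_j)>k$.
\end{itemize}
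In each case $P$ can be read off from the new outcome, so the modification is injective. It preserves the probability of each outcome and lowers $Y$ by exactly $\sigma$. This proves \eqref{eq:shift}.

Every real number lies in at most two of the intervals $[v-k-2,v-k)$, and a number in $[v-1,v)$ lies in only one. So summing \eqref{eq:shift} over $k$ gives $\E[\I[A]\,N(\Delta)]\le2-\P[A]$.

Finally, let $Z:=\sum_{j\in J}w_jB'_j+\sum_{j\notin J}w_jB_j$. Conditioned on $\pi$ and $(B_j)_{j\in J}$, which determine $A$, the variable $Z$ is distributed as $\check W(t)$. On $A$ we have $v-Z\le1+Y-Z\le1+\Delta_1+\Delta_2$. Since $N$ is nondecreasing and subadditive,
\begin{align*}
    \P[A]\cdot D=\E[\I[A]\,N(v-Z)]
    &\le\E\big[\I[A]\,(1+N(\Delta_1)+N(\Delta_2))\big]\\
    &\le\P[A]+2(2-\P[A])\le4.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:shortfall} and Propositions \ref{prop:ternary} and \ref{prop:real}, every $t$ in the support of $T$ has a $\lambda$-certificate, with $\lambda=2\alpha/(1-\beta)$ for ternary guesses and $\lambda=8\alpha/(1-\beta)^2$ in general. The formulas defining these certificates are measurable in $t$. Apply Lemma \ref{lem:privacy}.
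\end{proof}

\section{Discussion}\label{sec:discussion}

The analysis in \cite{SNJ23} conditions on the output of $M$, and so it must keep track of outputs with large privacy loss. We apply DP only to expectations of bounded functions. The cost of $\delta$ is then additive, and no independence between failure events and guesses is required.

\textbf{Limitations:}
Some dependence of $\kappa$ on $\beta$ is unavoidable (Appendix \ref{app:exact}), but we do not claim that the factor $4$ for real-valued guesses is necessary. For $\beta\le0.05$ it gives $\kappa\le1$ when $\varepsilon\ge1.24$, and only $\kappa\le2.22$ for smaller $\varepsilon$. We have neither proved nor refuted \eqref{eq:claim} for real-valued guesses when both $\beta$ and $\varepsilon$ are small.

\textbf{Directions for further work:}
\begin{itemize}
    \item \textbf{The best constant:} Does \eqref{eq:claim} hold for real-valued guesses whenever $\beta\le1/2$? By Lemma \ref{lem:privacy}, certificates of size $2\alpha/(1-q)$ would suffice.
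    \item \textbf{Derived results:} Bounds whose proofs are modeled on \cite[Proposition 5.7]{SNJ23} should be rechecked, and certificates may offer a way to reprove them.
\end{itemize}

\begin{thebibliography}{DKMMN06}

\bibitem[BN19]{BN19}
G.~Bresler and D.~Nagaraj.
Stein's method for stationary distributions of Markov chains and application to Ising models.
\emph{Annals of Applied Probability} 29, 2019. arXiv:1712.05743.

\bibitem[CEBB26]{CEBB26}
T.~Cebere, M.~Even, L.~Bleistein, and A.~Bellet.
Privacy auditing with zero (0) training run.
arXiv:2605.14591, 2026.

\bibitem[DKMMN06]{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation.
\emph{EUROCRYPT}, 2006.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
\emph{TCC}, 2006.

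\bibitem[Ehm91]{Ehm91}
W.~Ehm.
Binomial approximation to the Poisson binomial distribution.
\emph{Statistics \& Probability Letters} 11, 1991.

\bibitem[KK19]{KK19}
N.~Keller and O.~Klein.
Biased halfspaces, noise sensitivity, and local Chernoff inequalities.
\emph{Discrete Analysis}, 2019. arXiv:1710.07429.

\bibitem[KSL25]{KSL25}
A.~Keinan, M.~Shenfeld, and K.~Ligett.
How well can differential privacy be audited in one run?
arXiv:2503.07199, 2025.

\bibitem[MMC25]{MMC25}
S.~Mahloujifar, L.~Melis, and K.~Chaudhuri.
Auditing $f$-differential privacy in one run.
\emph{ICML}, 2025. arXiv:2410.22235.

\bibitem[RMBD26]{RMBD26}
L.~Rossi, B.~Marek, F.~Boenisch, and A.~Dziedzic.
Natural identifiers for privacy and data audits in large language models.
arXiv:2606.24408, 2026.

\bibitem[RR19]{RR19}
G.~Reinert and N.~Ross.
Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs.
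\emph{Annals of Applied Probability} 29, 2019.

\bibitem[Sha53]{Sha53}
L.~S.~Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953.

\bibitem[SNJ23]{SNJ23}
T.~Steinke, M.~Nasr, and M.~Jagielski.
Privacy auditing with one (1) training run.
\emph{NeurIPS}, 2023. arXiv:2305.08846.

\end{thebibliography}

\appendix

\section{The Exact Worst Case for Ternary Guesses}\label{app:exact}

This appendix is not needed for Theorem \ref{thm:main}. It shows that the certificate of \S\ref{sec:ternary} is optimal when the number of guesses is fixed, and it extends Proposition \ref{prop:counter}.

\begin{proposition}\label{prop:exact}
Let $1\le v\le r\le m$ be integers, $Z\gets\Bin(r,q)$, $p_v=\P[Z=v]$, and $\beta=\P[Z\ge v]$. Among $(\varepsilon,\delta)$-DP algorithms with ternary guesses and $\|T\|_1=r$, the maximum of $\P[W\ge v]$ is
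\[
    \min\left\{1,\ \beta+\frac{\beta(1-\beta)}{v\,p_v}\cdot m\delta\right\}.
\]
\end{proposition}
\begin{proof}
Take $\check W^*=Z$. The certificate in Proposition \ref{prop:ternary} is bounded by $g(v)=\frac{\beta(1-\beta)}{(1-q)vp_v}$, so Lemma \ref{lem:privacy} gives the upper bound.

For the lower bound, let $\eta:=\min\{1,m\delta\beta/(vp_v)\}$. On input $s$, choose a uniformly random set $U\subseteq[m]$ of size $r$. Let $\nu$ be the $\Ber(q)$ product distribution on $\{0,1\}^U$, and draw $C$ from
\[
    \mu(c):=\nu(c)\cdot\Big(1-\eta+\frac\eta\beta\,\I[\|c\|_1\ge v]\Big).
\]
Output $T_i=(2C_i-1)s_i$ for $i\in U$ and $T_i=0$ otherwise. Then $\P[W\ge v]=\beta+\eta(1-\beta)$, which is the stated value.

To check privacy, flip $s_i$. If $i\notin U$, nothing changes. If $i\in U$, an output of conditional probability $\mu(c)$ now has conditional probability $\mu(c')$, where $c'$ is $c$ with bit $i$ flipped. If $c_i=0$, then $\mu(c)\le\mu(c')$. If $c_i=1$, then $\mu(c)-e^\varepsilon\mu(c')=\frac\eta\beta\,\nu(c)\,\I[\|c\|_1=v]$. So the additive loss in \eqref{eq:dp} is at most $\frac rm\cdot\frac\eta\beta\cdot\frac vr\,p_v\le\delta$.
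\end{proof}

Now fix any $\varepsilon\ge0$ and take $r=m$, $v=1$, and $\delta=p_1/(m\beta)$. The algorithm above has $\P[W\ge1]=1$, and $\alpha=1-\beta$. A bound of the form $\beta+\kappa\cdot\alpha\cdot2m\delta$ therefore requires
\[
    \kappa\ge\frac{1}{2m\delta}=\frac{1-(1-q)^m}{2mq(1-q)^{m-1}},
\]
which tends to infinity with $m$. Hence no constant in place of $2$ makes \eqref{eq:claim} true at all thresholds.

\end{document}
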